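\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\LSPD}{\mathrm{LSPD}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1 :}}

\begin{document}

\title{\bf Multi-scale Classification in Infinite Dimensions: Failure of Localized Spatial Depth and Its Repair by White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $\RR^d$, the localized spatial depth of Dutta and Ghosh recovers the Bayes classifier as the scale of localization shrinks. We show that in an infinite-dimensional separable Hilbert space it can fail even when all scales and all radial kernels are used together. We construct two mutually singular classes, almost separated by a hyperplane, for which every function of the population depths is almost as bad as guessing. So is every rule that uses only the labels and the distances from the test case to the training observations, at any sample size. We then displace the centre of the Gaussian kernel by white noise whose level equals the bandwidth $h_n$. The resulting depth classifier is Bayes consistent for all distributions if and only if $h_n\to0$ and $\liminf h_n^2\log n>0$. For Brownian covariates and Lipschitz posterior probabilities, a suitable bandwidth gives excess risk $O(1/\log n)$. In the same model, every kernel or nearest neighbor rule with monotone, label-free weights has worst-case excess risk at least of order $1/\sqrt{\log n}$.
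\end{abstract}

\section{Introduction}

Suppose that an observation $X$ takes values in a real separable Hilbert space $\HH$ and carries a label $Y\in\{1,\dots,J\}$, where $J\ge2$. Let $\pi_j$ and $F_j$ be the prior probability and the distribution of the $j$-th class. Write $\mu=\sum_j\pi_jF_j$ and $p_j(x)=P(Y=j\mid X=x)$. The Bayes classifier maximizes $p_j(x)$, and we denote its risk by $R^*$. A classifier built from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ is {\it universally consistent} if its risk tends to $R^*$ for every distribution of $(X,Y)$. In $\RR^d$, the Gaussian kernel rule has this property when $h_n\to0$ and $nh_n^d\to\infty$ (see \cite{DGL}). The second condition has no meaning for curves and other infinite-dimensional data.

Spatial depth (SPD), on the other hand, is well defined in $\HH$ \cite{CC}. Put $u(x)=x/\|x\|$ and $u(0)=0$. For a finite measure $\sigma$, let
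\[
\Lambda(x,\sigma)=\sigma(\HH)-\Big\|\int u(x-y)\,\sigma(dy)\Big\|.
\]
Then $\SPD(x,F)=\Lambda(x,F)$. Dutta and Ghosh \cite{DG} introduced the {\it localized spatial depth} (LSPD). For unstandardized data, and apart from a normalizing factor, it is
\[
\LSPD_{K,h}(x,F)=\Lambda\big(x,\;K(\|x-\cdot\|/h)\,F\big).
\]
They showed that in $\RR^d$, under smoothness conditions, the normalized LSPD tends to the density as $h\to0$ and to a multiple of SPD as $h\to\infty$. They fitted a generalized additive model to these features at each scale, aggregated over scales, and applied the method to growth curves and time series as well. Their theory for $d\to\infty$ assumes that the scaled distances within and between classes converge to constants. This leaves a basic question. When the dimension is infinite and the classes are arbitrary, do the depths at all scales still contain the Bayes classifier?

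Two examples will guide the discussion. In {\bf E1}, all but a small fraction of the observations are random series $\sum_i\pm e_i/\sqrt{i(i+1)}$, together with finitely many extra coordinates in which a hyperplane separates the two classes. In Section 2 we place the remaining fraction so that, seen from a typical observation, both classes have exactly the same mass and centre of mass in every ball. The answer to the question is therefore negative, whatever model is fitted to the depths and however the scales are aggregated.

In Section 3 we move the centre of the Gaussian kernel from $x$ to $x+hZ$, where $Z$ is white noise. The depths then recover the posterior probabilities for every distribution on $\HH$. In Section 4 we find the exact bandwidth condition for universal consistency of the resulting classifier.

In {\bf E2}, $X$ is a Brownian motion in $L_2[0,1]$ and the $p_j$ are Lipschitz. Nothing in this example is contrived. In Section 5 we show that the noise still helps: it improves the worst-case rate from no better than $(\log n)^{-1/2}$, for kernel and nearest neighbor rules with monotone label-free weights, to $(\log n)^{-1}$. Section 6 has some concluding remarks, and the proofs are collected in the Appendix.

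\section{Failure of localization at all scales}

Call a classifier {\it radial} if its decision at $x$ is a possibly randomized function of $(\|x-X_i\|,Y_i)_{i\le n}$. The function may depend on $n$ and even on the true class distributions. Examples are weighted nearest neighbor rules, kernel rules with arbitrary signed radial kernels, and rules that select or combine scales by inspecting the votes around $x$. Error probabilities below are averaged over the training sample.

\begin{theorem}
Let $\HH$ be infinite-dimensional, $J=2$, $\pi_1=\pi_2=1/2$ and $0<\epsilon<1$. There are mutually singular, compactly supported distributions $F_1,F_2$ and a compact set $A$ with $F_1(A)=F_2(A)\ge1-\epsilon$ such that a linear classifier has error at most $\epsilon$, and (a) and (b) hold.

\noindent (a) For every ball $B$ with centre in $A$,
\[
F_1(B)=F_2(B)\quad\mbox{and}\quad\int_By\,F_1(dy)=\int_By\,F_2(dy).
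\]
For every bounded Borel $K\ge0$ and every $h>0$, $\LSPD_{K,h}(x,F_j)$ depends neither on $j$ nor on $x\in A$. Hence every classifier that is a function of these depths has error at least $(1-\epsilon)/2$.

\noindent (b) Every radial classifier has error at least $(1-\epsilon)/2$, for every $n$.

\noindent (c) For $d\ge d_0(\epsilon)$ there are also mutually singular distributions on $\RR^d$ for which a linear classifier has error at most $\epsilon$, while every radial classifier has error at least $(1-\epsilon)/2-ne^{-d/2000}$.
\end{theorem}

The Bayes risk is zero in these problems. Part (a) includes SPD itself, by taking $K=1$. It concerns population depths, so the failure is not one of estimation. Part (c) shows that the same obstruction costs radial rules exponentially many observations in finite dimensions.

One cannot take $\epsilon=0$. If the masses of balls agree at $\mu$-almost every centre, then
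\[
\iint e^{-\|x-y\|^2}(F_1-F_2)(dx)\,(F_1-F_2)(dy)=0.
\]
This forces $F_1=F_2$, because the Gaussian kernel is characteristic on $\HH$ (see \cite{WN}).

Preiss \cite{P79,P81} showed that averages over shrinking balls need not converge to the value at the centre in a Hilbert space. The nearest neighbor and moving window rules are known not to be universally consistent there \cite{ABC,CG,CKP}. Those results concern particular ways of using the balls, and leave room for a better function of the same information. Theorem 1 rules this out. Davies \cite{D} constructed distinct measures that agree on all balls of a compact metric space, but this cannot happen in a separable Banach space \cite{PT}. There are also characterization theorems for kernel depth and spatial depth \cite{WN,SD}. They use the depth as a function on the whole space, whereas a depth classifier sees it only at the test case.

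\section{Localization of spatial depth with white noise}

Fix an orthonormal basis $(e_i)$ of $\HH$, and write $y_i=\langle y,e_i\rangle$. Let $Z_1,Z_2,\dots$ be independent standard normal variables, independent of everything else, and put $Z(y)=\sum_iZ_iy_i$. For each $y$ the series converges almost surely to a $N(0,\|y\|^2)$ variable. Define
\begin{equation}\label{w}
w(y)=\exp\Big\{-\frac{\|x-y\|^2}{2h^2}+\frac{Z(y-x)}h\Big\},
\qquad \LSPD^*_h(x,F)=\Lambda(x,wF).
\end{equation}
In $\RR^d$, $w$ is proportional to the Gaussian kernel centred at $x+hZ$. In infinite dimensions that centre lies outside $\HH$, but (\ref{w}) still makes sense. The signs $u(x-y)$ are computed from the original point $x$.

Take $x=X$, and let $\Pi=w\mu/\int w\,d\mu$ be the localized version of $\mu$.

\begin{theorem}
For every distribution of $(X,Y)$, the following hold as $h\to0$.

\noindent (a) $E\int|g(y)-g(X)|\,\Pi(dy)\to0$ for every $g\in L_1(\mu)$.

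\noindent (b) For $1\le j\le J$, with the convention $0/0=0$,
\[
\frac{\pi_j\LSPD^*_h(X,F_j)}{\sum_k\pi_k\LSPD^*_h(X,F_k)}\to p_j(X)\quad\mbox{in probability.}
\]
\end{theorem}

Part (b) is a counterpart of Theorem 2(a) of \cite{DG} that needs no densities, smoothness or moments. In the limit, the posterior probabilities follow an additive logistic model in the logarithms of the depths.

In high dimensions a set of small probability can supply the neighbors of most observations, a phenomenon known as hubness \cite{RNI}. Example {\bf E1} exploits it. With the noise, $\Pi$ is exactly the conditional law of $X$ given $X+hZ$. A neighbor drawn from $\Pi$ therefore has unconditional law $\mu$, and no set is over-represented. Moreover, $X$ is itself a draw from $\Pi$, so its depth in $\Pi$ is rarely small (Lemma 2).

These conditional laws are the ones that appear in stochastic localization \cite{E,EM}, from which we borrow the idea. Gaussian noise is also added to test cases in randomized smoothing \cite{CRK}, where the aim is robustness.

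\section{Universal consistency and the choice of scale}

The empirical classifier draws $Z$, computes the weights (\ref{w}) with $h=h_n$, and assigns $x$ to the class
\begin{equation}\label{rule}
\widehat Y(x)=\arg\max_{1\le j\le J}\Big\{\sum_{i:Y_i=j}w(X_i)-\Big\|\sum_{i:Y_i=j}w(X_i)\,u(x-X_i)\Big\|\Big\}.
\end{equation}
Ties go to the smallest index. The vector $(Z(X_i-x))_{i\le n}$ is normal with covariances $\langle X_i-x,X_l-x\rangle$. So the rule can be computed from interpoint distances, and its distribution does not depend on the basis. Let $R_n$ be its error probability given the training sample, averaged over the test case and $Z$.

\begin{theorem}
Let $(h_n)$ be a deterministic positive sequence.

\noindent (a) If
\begin{equation}\label{band}
h_n\to0\quad\mbox{and}\quad\liminf_{n\to\infty}h_n^2\log n>0,
\end{equation}
then $R_n\to R^*$ almost surely for every distribution of $(X,Y)$.

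\noindent (b) If $\HH$ is infinite-dimensional and (\ref{band}) fails, then $\limsup_nER_n>R^*$ for some compactly supported distribution.
\end{theorem}

Thus (\ref{band}) replaces the classical pair of conditions, and $h_n=(\log n)^{-1/2}$ works for all problems. A deterministic rule is obtained by taking the most probable output of (\ref{rule}) over $Z$. That output has probability at least $1/J$, so the excess risk grows by a factor of at most $J$.

Universally consistent classifiers on $\HH$ are known. They use finite-dimensional projections \cite{BBW}, or nets and Voronoi partitions \cite{HKSW,GW}. The new points here are that a kernel-weighted rule in the original norm suffices, with a bandwidth fixed in advance, and that the admissible bandwidths can be described exactly.

\section{Classification of functional data}

Let $B(x,r)$ denote a closed ball. For Lipschitz $p_j$, the usual analysis of kernel rules bounds the bias by the radius of a ball large enough to contain training observations \cite{FV}. The next theorem gives a bias of order $h$, while requiring mass only in balls of radius $h\sqrt{\log n}/2$. Put
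\[
\alpha_n=n^{-1/8}+P\Big\{\mu\big(B(X,\tfrac12h_n\sqrt{\log n})\big)<n^{-1/8}\Big\}.
\]
We call $\mu$ log-concave if all its finite-dimensional projections are log-concave.

For comparison, a {\it monotone voting rule} takes a weighted majority vote of the labels. Its weights are non-negative, not all zero, and non-increasing in $\|x-X_i\|$. They may depend in any way on $x,X_1,\dots,X_n$, but not on the labels. This covers $k$-nearest neighbor rules and kernel rules with non-increasing kernels, with any label-free choice of $k$ or of a bandwidth giving a non-empty window.

\begin{theorem}
(a) If $\mu$ is log-concave and the $p_j$ are $L$-Lipschitz, then for $n\ge2$,
\[
ER_n-R^*\le8JLh_n+10\sqrt{J\alpha_n}.
\]
Now let $J=2$, and let $\mu$ be centred Gaussian with covariance eigenvalues $c_i\asymp i^{-\beta}$, $\beta>1$. Constants below depend only on $\mu$.

\noindent (b) With $h_n=C(\log n)^{-\beta/2}$ for a large enough $C$, we have $ER_n-R^*=O((\log n)^{-\beta/2})$ uniformly over $1$-Lipschitz $p_1$.

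\noindent (c) There is $c>0$ such that, for each large $n$, some $1$-Lipschitz $p_1$ gives every monotone voting rule an expected excess risk of at least $c(\log n)^{-(\beta-1)/2}$.
\end{theorem}

Example {\bf E2} is the case $\beta=2$. Part (b) does not conflict with the small ball lower bound of Mas \cite{M}, which concerns estimation at one fixed point. Our risk is averaged over the test case.

The exponent $\beta$ need not be known. One can train (\ref{rule}) on half of the sample at the scales $2^{-l}$, $0\le l\le n$, and keep the scale with the fewest errors on the other half. By Hoeffding's inequality this adds $O(\sqrt{\log n/n})$ to the expected risk of the best scale. So this multi-scale version is universally consistent in expectation and attains the rate in (b).

\section{Concluding remarks}

In infinite dimensions, the masses and centres of mass of all balls around an observation can be useless for predicting its label. Using more scales therefore cannot make localized spatial depth universally optimal. White noise at the level of the bandwidth does, and for the Gaussian covariates of Theorem 4 it also improves on the rate of monotone voting rules.

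The results have some limits. Theorem 1 covers population depths and radial rules. It makes no claim about rules that also use the distances among training observations, such as empirical LSPD or cross-validated rules. We do not claim that the rate in Theorem 4(b) is minimax over all classifiers, since polynomial methods adapted to a Gaussian design (see \cite{AGM}) may be faster. We have not studied the rule numerically.

\section*{Appendix : Proofs and Mathematical Details}

For a signed measure, $\|\cdot\|$ is the total variation norm. A {\it shifted measure} on a Hilbert space $V$ is a compactly supported finite signed measure on $V\times\RR$. We regard $(y,t)$ as lying at squared distance $\|x-y\|^2+t$ from $x\in V$. The shift $t$ may be negative, and ordinary measures have $t=0$. Write $\sigma\equiv\sigma'$ on a set $A\subset V$ if
\[
\int\varphi(\|x-y\|^2+t)\,\ell(y)\,d(\sigma-\sigma')=0
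\]
for all $x\in A$, all bounded Borel $\varphi$ and all continuous affine $\ell$.

The product $\sigma\otimes\tau$ of shifted measures on $V$ and $V'$ is the shifted measure on $V\oplus V'$ obtained by adding the shifts. By Fubini's theorem, $\sigma\equiv\sigma'$ on $A$ implies $\sigma\otimes\tau\equiv\sigma'\otimes\tau$ on $A\times V'$.

\head{Lemma 1} Let $a_i^2=1/(i(i+1))$, and let $U$ be the uniform distribution on $\mathcal C=\prod_i\{-a_i,a_i\}\subset\ell_2$. Fix $m_0\ge12$. There are shifted measures $\sigma_*$, $\sigma_m$ and $T_m$ ($m\ge m_0$), invariant under sign changes of coordinates and supported in one compact set, such that for every $M\ge m_0$,
\begin{equation}\label{tel}
U\equiv\sigma_*+\sum_{m=m_0}^{M-1}\sigma_m+T_M\quad\mbox{on }\mathcal C.
\end{equation}
Here $\sigma_*$ is carried by $\{t\ge1/(8m_0)\}$, each $\sigma_m$ is carried by $\{t\ge0\}$, and
\[
\|\sigma_*\|\le2m_0+1,\qquad\|\sigma_m\|,\ \|T_m\|\le(4m+10)e^{-m/512}.
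\]
For a given $M$, the same holds if only the coordinates $i<2M$ are retained.

\head{Proof of Lemma 1} In coordinate $i$, let $U_i$ be uniform on the two points $(\pm a_i,0)$. Let $O_i$ be uniform on $(0,-a_i^2)$ and $(0,3a_i^2)$. Seen from $\pm a_i$, both give the squared distances $0$ and $4a_i^2$ with equal probabilities. So $\Delta_i=U_i-O_i$ annihilates all functions of the squared distance, and $\|\Delta_i\|=2$. We write $U_I$, $O_I$ and $\Delta_I$ for products over an index set $I$.

Any product containing two factors $\Delta_i$ and $\Delta_l$ is equivalent to zero on $\mathcal C$. Indeed, an affine function is the sum of one not involving $y_i$ and one not involving $y_l$. Expanding $U_i=O_i+\Delta_i$ over a finite set $I$ thus gives
\begin{equation}\label{exp}
U\equiv\sum_{S\subset I,\,|S|\le1}\Delta_S\otimes O_{I\setminus S}\otimes U_{I^c}.
\end{equation}
Let $I_m=\{m,\dots,2m-1\}$. Denote the shift of the factor $O_i$ by $t_i$, and put
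\[
\chi_{m,S}=1\Big\{\sum_{i\in I_m\setminus S}t_i<\frac1{4m}\Big\},\qquad
T_{m,I}=\sum_{S\subset I,\,|S|\le1}\Delta_S\otimes(\chi_{m,S}\,O_{I\setminus S})\otimes U_{I^c}
\]
for finite $I\supset I_m$. The indicator is applied before the shifts are added. Define $T_m=T_{m,I_m}$. The indicators leave the factors $\Delta_i$ intact. So expanding $U_i$ for $i\in I\setminus I_m$, and dropping products with two such factors, shows that $T_m\equiv T_{m,I}$.

We have $\sum_{I_m}a_i^2=1/(2m)$ and $t_i=a_i^2\pm2a_i^2$. The sum in $\chi_{m,S}$ therefore has mean at least $1/(2m)-a_m^2\ge3/(8m)$. Since $\sum_{I_m}4a_i^4\le4/m^3$, Hoeffding's inequality shows that $\chi_{m,S}=1$ has probability at most $e^{-m/512}$. Hence $\|T_{m,I}\|\le(2|I|+1)e^{-m/512}$.

Let $\sigma_*$ be the right side of (\ref{exp}) for $I=I_{m_0}$, minus $T_{m_0}$. Its norm is at most $2m_0+1$, and its shifts are at least $1/(4m_0)-a_{m_0}^2\ge1/(8m_0)$.

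With $I=\{m,\dots,2m+1\}$, put $\sigma_m=T_{m,I}-T_{m+1,I}$. Then $\sigma_m\equiv T_m-T_{m+1}$, which gives (\ref{tel}), and the norm bound follows from $|I|=m+2$. The term of $\sigma_m$ indexed by $S$ is carried by $\{\chi_{m,S}\ne\chi_{m+1,S}\}$. On this set, one of the two partial sums of shifts is at least $1/(4(m+1))$. That sum omits at most three indices of $I$, each contributing at least $-a_m^2$. The total shift is therefore at least
\[
\frac1{4(m+1)}-\frac3{m(m+1)}\ge0.
\]
Invariance and compactness are clear from the construction. Only coordinates $i<2M$ were expanded in obtaining (\ref{tel}). \hfill$\Box$

\head{Proof of Theorem 1} Choose $m_0$ so that $\sigma_\infty=\sum_{m\ge m_0}\sigma_m$ satisfies $\sum_{m\ge m_0}\|\sigma_m\|\le\epsilon/8$. Letting $M\to\infty$ in (\ref{tel}) gives $U\equiv\sigma_*+\sigma_\infty$. The measure $\sigma_*$ is not small, but its shifts are bounded away from zero. We use this slack when attaching the labels.

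Take an integer $N\ge24(2m_0+1)/\epsilon$, and put $q=2N-1$ and $b^2=1/(8m_0q)$. Let $e_{js}$ ($j=1,2$; $s\le q$) be an orthonormal basis of $V_0=\RR^{2q}$. For $1\le k\le q$, let $\lambda_k^{(j)}$ be the law of
\[
\Big(b\sum_{s\in S}e_{js},\;-(k-1)b^2\Big),
\]
where $S$ is a uniformly chosen $k$-subset of $\{1,\dots,q\}$. Put $\lambda_k=(\lambda_k^{(1)}-\lambda_k^{(2)})/k$.

Seen from $be_{1s}$, only the squared distances $0$ and $2b^2$ occur. At squared distance $0$, the measure $\lambda_k$ has mass $1/q$ and first moment
\[
\frac bq\Big(e_{1s}+\frac{k-1}{q-1}\sum_{s'\ne s}e_{1s'}\Big).
\]
Its total mass is zero, and its total first moment is $(b/q)\sum_{s'}(e_{1s'}-e_{2s'})$. All these quantities are affine in $k$, and the same is true from $be_{2s}$. Since $1=2N-q$, we get $\lambda_1\equiv2\lambda_N-\lambda_q$ on $\{be_{js}\}$. Consequently, on $\{be_{js}\}\times\mathcal C$,
\[
\lambda_1\otimes U\equiv\sigma:=(2\lambda_N-\lambda_q)\otimes\sigma_*+\lambda_1\otimes\sigma_\infty.
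\]
All shifts of $\sigma$ are non-negative by the choice of $b$. Also,
\[
\|\sigma\|\le6(2m_0+1)/N+\epsilon/4\le\epsilon/2.
\]

Identify $\HH$ with $V_0\oplus\ell_2\oplus\RR$. Turn $\lambda_1\otimes U-\sigma$ into an ordinary signed measure $\kappa$ on $\HH$ by splitting the mass at $(y,t)$ equally between $(y,\sqrt t)$ and $(y,-\sqrt t)$. Put $A_j=\{be_{js}:s\le q\}\times\mathcal C\times\{0\}$ and $A=A_1\cup A_2$. The last coordinate cancels in first moments, so
\begin{equation}\label{null}
\int\varphi(\|x-y\|^2)\,\ell(y)\,\kappa(dy)=0\qquad(x\in A)
\end{equation}
for bounded Borel $\varphi$ and continuous affine $\ell$.

In particular $\kappa^+$ and $\kappa^-$ have the same mass, which is at least $1-\epsilon/2$. Let $F_1$ and $F_2$ be their normalizations. They are mutually singular and compactly supported. The positive and negative parts of $\lambda_1\otimes U$ are probability measures on $A_1$ and $A_2$. So $F_j(A_j^c)\le(\epsilon/2)/(1-\epsilon/2)\le\epsilon$. The linear functional $\sum_s(y_{1s}-y_{2s})$ equals $b$ on $A_1$ and $-b$ on $A_2$, which gives the linear classifier.

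(a) The identities for balls follow from (\ref{null}). So does the equality of the two depths: apply (\ref{null}) to $\varphi(s)=K(\sqrt s/h)$ and to $\varphi(s)=K(\sqrt s/h)s^{-1/2}1\{s>\delta\}$, and let $\delta\downarrow0$ by dominated convergence. Sign changes in $\ell_2$ and permutations of the index $s$ are isometries that preserve $\kappa$ and act transitively on each $A_j$. Exchanging $e_{1s}$ and $e_{2s}$ for all $s$ exchanges $F_1$ with $F_2$ and $A_1$ with $A_2$. Hence $F_1(A)=F_2(A)$, and the common depth is constant on $A$. A classifier that is constant on $A$ has error at least $(1-\epsilon)/2$.

(b) By (\ref{null}) and these symmetries, the law of $(\|x-X_i\|,Y_i)_{i\le n}$ is the same for all $x\in A$. So is the law of the decision of a radial classifier, and the bound follows.

(c) Take $M=\lfloor d/2\rfloor-q$. Retain the coordinates $i<2M$, and replace $\sigma_\infty$ by $\sum_{m_0\le m<M}\sigma_m$. The construction then fits in $\RR^d$ and has the same symmetries, and $\kappa$ still has total mass zero. The only change is the remainder $\lambda_1\otimes T_M$. The law of $(\|x-X_1\|,Y_1)$ is constant on each $A_j$, and the two laws are at total variation distance at most $2\|T_M\|$. This is at most $e^{-d/2000}$ for large $d$. For $n$ observations the distance is at most $n$ times as large, which proves the claim. \hfill$\Box$

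\head{Lemma 2} Let $G$ be a probability measure on $\HH$, and write $D(x)=\Lambda(x,G)$.

\noindent(i) $\Lambda(x,\sigma)$ is non-decreasing and positively homogeneous in $\sigma$. For a bounded function $g\ge0$ and constants $c,\delta\ge0$,
\[
|\Lambda(x,gG)-cD(x)|\le\delta D(x)+2\int(|g-c|-\delta)_+\,dG.
\]
(ii) $G\{x:D(x)\le t\}\le4t$ for all $t>0$.

\head{Proof of Lemma 2} We have
\[
\Lambda(x,\sigma)=\min_{\|v\|\le1}\int\{1-\langle v,u(x-y)\rangle\}\,\sigma(dy),
\]
and the integrand lies in $[0,2]$. With $f=(|g-c|-\delta)_+$, we have $(c-\delta)_+-f\le g\le c+\delta+f$. These two facts give (i).

For any three points, expanding $\|u(x-y)+u(y-z)+u(z-x)\|^2\ge0$ shows that $\langle u(x-y),u(x-z)\rangle$ and its two cyclic versions sum to at most $3/2$. Integrate over three independent draws from any law $G'$. This gives $\int(1-\Lambda(x,G'))^2G'(dx)\le1/2$, and so
\[
\int\Lambda(x,G')\,G'(dx)\ge1-1/\sqrt2>1/4.
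\]
Now suppose $p=G\{D\le t\}>0$, and let $G'$ be $G$ conditioned on this set. Since $G\ge pG'$, we have $t\ge p\Lambda(x,G')$ on the set. Integration gives $t\ge p/4$. \hfill$\Box$

\head{Proof of Theorem 2} Let $\xi=(\langle X,e_i\rangle+hZ_i)_i$. By the Cameron--Martin formula, the law of $\xi$ given $X=y$ has density
\[
\mathcal L(y,\xi)=\exp\Big\{h^{-2}\sum_i(y_i\xi_i-y_i^2/2)\Big\}
\]
with respect to the law of $(hZ_i)_i$. We set $\mathcal L=1$ where the series diverges, which gives a jointly measurable version. Substitution shows that $w(y)=\mathcal L(y,\xi)/\mathcal L(X,\xi)$. By Bayes' formula, $\Pi=r\mu$ is the conditional law of $X$ given $\xi$, where
\[
r(y)=\frac{w(y)}{\int w\,d\mu}=\frac{\mathcal L(y,\xi)}{\int\mathcal L(y',\xi)\,\mu(dy')}.
\]
The last denominator is the marginal density of $\xi$, so $Er(y)=1$ for each $y$. From now on let $D=\Lambda(X,\Pi)$. Lemma 2(ii), applied conditionally on $\xi$, gives
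\begin{equation}\label{D}
P(D\le t)\le4t.
\end{equation}

(a) Draw $X'$ from $\Pi$, independently of $X$ given $\xi$. Then $(X',\xi)$ and $(X,\xi)$ have the same law. Hence $X'\sim\mu$ and $E|\langle X'-X,e_i\rangle|\le2h$ for each $i$. This proves (a) for bounded Lipschitz functions $g_0$ of finitely many coordinates. Such functions are dense in $L_1(\mu)$, and
\[
E|g(X')-g(X)|\le2\|g-g_0\|_{L_1(\mu)}+E|g_0(X')-g_0(X)|.
\]

(b) Put $s_j=\Lambda(X,p_j\Pi)=\pi_j\LSPD^*_h(X,F_j)/\int w\,d\mu$. Lemma 2(i) with $\delta=0$ and part (a) give $E|s_j-p_j(X)D|\to0$. By (\ref{D}), $s_j/D-p_j(X)\to0$ in probability. The claim follows because $\sum_jp_j=1$. \hfill$\Box$

\head{Proof of Theorem 3 (a)} Let $\hat s_j$ be the $j$-th score in (\ref{rule}) at $x=X$, divided by $n\int w\,d\mu$. Let $\mathcal E_n$ be the expectation of $\sum_j|\hat s_j-s_j|$ given the training sample. Since $\widehat Y$ maximizes $\hat s_j$,
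\[
\max_jp_j(X)-p_{\widehat Y}(X)\le\min\Big\{1,\sum_j|\hat s_j/D-p_j(X)|\Big\}.
\]
By (\ref{D}), the conditional expectation of $\min\{1,\sum_j|\hat s_j-s_j|/D\}$ is at most $4t+\mathcal E_n/t$ for every $t>0$. Therefore
\begin{equation}\label{risk}
R_n-R^*\le E\min\Big\{1,\sum_j|s_j/D-p_j(X)|\Big\}+4\sqrt{\mathcal E_n}.
\end{equation}
The first term tends to zero by the preceding proof.

For the second we use truncation, as in the analysis of importance sampling in \cite{CD}. Given $(X,Z)$, $\hat s_j$ is formed from two empirical means, one scalar and one in $\HH$. Their summands have norm at most $r(X_i)$, and their expectations form $s_j$. Split each summand according to whether $r(X_i)\le\sqrt n$. The first part has second moment at most $\sqrt n$, and the second has expected norm at most $\Pi\{r>\sqrt n\}$. As $X$ has conditional law $\Pi$ given $\xi$,
\[
E\mathcal E_n\le2J\big(n^{-1/4}+2P\{r(X)>\sqrt n\}\big).
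\]
Let $\rho=h_n\sqrt{\log n}/2$ and $B=B(X,\rho)$. Almost surely $\mu(B)>0$. Let $m_B$ be the mean of $\mu$ conditioned on $B$. Jensen's inequality on $B$ gives
\[
\log r(X)=-\log\int w\,d\mu\le-\log\mu(B)+\frac{\log n}8-\frac{Z(m_B-X)}{h_n}.
\]
Given $X$, the last term is centred normal with variance at most $(\log n)/4$. It exceeds $(\log n)/4$ with probability at most $n^{-1/8}$. So $P\{r(X)>\sqrt n\}\le\alpha_n$, and
\begin{equation}\label{samp}
E\mathcal E_n\le6J\alpha_n.
\end{equation}
Under (\ref{band}), $\rho$ is bounded away from zero, and hence $\alpha_n\to0$.

Replacing one training observation at $y$ by one at $y'$ changes $\sum_j|\hat s_j-s_j|$ by at most $2(r(y)+r(y'))/n$. Since $Er(y)=1$, it changes $\mathcal E_n$ by at most $4/n$. The bounded differences inequality gives $P(\mathcal E_n>E\mathcal E_n+t)\le e^{-nt^2/8}$. By the Borel--Cantelli lemma, $\mathcal E_n\to0$ almost surely. \hfill$\Box$

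\head{Proof of Theorem 3 (b)} We use only the labels 1 and 2. Suppose first that $h_n\ge c>0$ along a subsequence. Let $F_1$ be the point mass at $0$, and let $F_2$ be uniform on $\{\pm e_1\}$. If $x=0$ and $|Z_1|\le1$, then $w(\pm e_1)\ge c':=\exp\{-1/(2c^2)-1/c\}$. After division by $n$, the first score tends to $\pi_1$ and the second is at least $c'\pi_2-o(1)$. If $0<\pi_1<c'\pi_2$, the error stays away from $R^*=0$.

In the remaining case there are $n_k\uparrow\infty$ with $h_{n_k}\sqrt{\log n_k}\le2^{-4k}$. Take orthonormal vectors $e_{k,s}$, $s\le n_k^3$, and let
\[
X=\sum_{k\ge1}2^{-k}e_{k,\omega_k},
\]
where the $\omega_k$ are independent and uniform. Let $Y$ be independent of $X$, with $P(Y=1)=2/3$ and $P(Y=2)=1/3$.

Fix $n=n_k$. With probability tending to one, the test case and the training observations all have different values of $\omega_k$. Condition on such points. Then $\log w(X_i)=b_i+\tau N_i$, where $\tau=2^{-k}/h_n$ and the $N_i$ are independent standard normal variables, independent of $(b_i)$.

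Choose a pair $\{i,l\}$ of distinct indices with probability proportional to $w(X_i)w(X_l)$, and let $q_i$ be the probability that it contains $i$. Then $\sum_iq_i=2$ and $\partial q_i/\partial N_i=\tau q_i(1-q_i)$. Gaussian integration by parts gives
\[
E\sum_iq_i(1-q_i)=\frac1\tau E\sum_iq_iN_i\le\frac{2\sqrt{2\log n}}\tau\le3\cdot2^{-3k}.
\]
The sum on the left bounds the probability that two independently chosen pairs differ. That probability is at least one minus the largest probability of a pair. Order the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$, and put $\varrho=\sum_{i\ge3}w_{(i)}/w_{(2)}$. The largest probability of a pair is at most $1/(1+\varrho)$. Hence $E\{\varrho/(1+\varrho)\}\le3\cdot2^{-3k}$, and $\varrho<4^{-k}/4$ with probability tending to one.

Let $u_1,u_2$ be the signs belonging to the two largest weights. The support of $X$ has diameter less than one. So $u_1$ has a coordinate of size at least $2^{-k}$ at which $u_2$ vanishes, and
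\[
2-\|u_1+u_2\|\ge\|u_1-u_2\|^2/4\ge4^{-k}/4.
\]
Independently of the points and of $Z$, both observations have label 2 with probability $1/9$. In that case the second score is at least $w_{(2)}4^{-k}/4$, by monotonicity of $\Lambda$, and the first is at most $\varrho w_{(2)}$. Thus $ER_{n_k}-R^*\ge1/27-o(1)$. \hfill$\Box$

\head{Proof of Theorem 4 (a)} We may assume $L>0$. Write $h=h_n$, and let $P_k$ be the projection on the first $k$ coordinates. Given $\xi_1,\dots,\xi_k$, the law of $P_kX$ is a log-concave measure multiplied by a Gaussian kernel of variance $h^2$. For such a law, every $L$-Lipschitz $g$ satisfies $Ee^{t(g-Eg)}\le e^{t^2L^2h^2/2}$ for all real $t$ (see \cite{L}). With $m_k=E\{p_j(P_kX)\mid\xi_1,\dots,\xi_k\}$, this gives
\[
E\exp\{2|p_j(P_kX)-m_k|/(Lh)\}\le2e^2.
\]
By dominated and martingale convergence, $m_k\to m=E\{p_j(X)\mid\xi\}$ in $L_1$. Fatou's lemma gives the same bound for $p_j(X)-m$, and hence for $p_j(X')-m$. By the Cauchy--Schwarz inequality,
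\[
\psi:=\int\exp\{|p_j(y)-p_j(X)|/(Lh)\}\,\Pi(dy)\quad\mbox{satisfies}\quad E\psi\le2e^2.
\]
Apply Lemma 2(i) with $c=p_j(X)$ and $\delta=Lh\log(\psi/D)\ge0$. Since $s_+\le e^s$, the integral in that lemma is at most $Lh\psi e^{-\delta/(Lh)}=LhD$. Hence
\[
|s_j/D-p_j(X)|\le Lh\{\log\psi+\log(1/D)+2\}.
\]
By (\ref{D}), $E\log(1/D)\le1+\log4$. So the right side has expectation at most $8Lh$. Now use (\ref{risk}) and (\ref{samp}). \hfill$\Box$

\head{Proof of Theorem 4 (b)} Without truncation, we have $E\mathcal E_n\le2J\{n^{-1}E\int r^2d\mu\}^{1/2}$. In the eigenbasis, $r$ is a product over coordinates. The $i$-th factor is the ratio of a bivariate normal density with squared correlation $c_i/(c_i+h^2)$ to the product of its marginals. Its second moment under that product is $1+c_i/h^2$. By Fatou's lemma,
\[
E\int r^2d\mu\le\prod_i(1+c_i/h^2)\le\exp(C'h^{-2/\beta}).
\]
For large $C$ this is at most $\sqrt n$. The claim follows from (\ref{risk}) and the bound on its first term proved in (a). \hfill$\Box$

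\head{Proof of Theorem 4 (c)} Work in the eigenbasis, with $c_i$ non-increasing. Put
\[
g_i(x)=x_i/\sqrt{c_i},\qquad N_k(x)=\Big\{k^{-1}\sum_{i\le k}g_i(x)^2\Big\}^{1/2}.
\]
For a large $C_0$, the set
\[
\mathcal T=\Big\{x:\Big|\sum_{i\le m}(g_i(x)^2-1)\Big|\le C_0m^{3/4}\mbox{ for all }m\Big\}
\]
has positive probability. Let $\theta=1/400$. We first show that most neighbors of a point of $\mathcal T$ lie away from $\mathcal T$.

(i) Fix $x\in\mathcal T$ and $h\le1$. Put $k=\lceil h^{-2/\beta}\rceil$ and $M_i=c_i/(c_i+h^2)$. Then $\sum_iM_i\asymp k$, and $\sum_{i\le k}M_i(1-M_i)\ge10\gamma k$ for a constant $\gamma>0$. Let $S(y)=\|x-y\|^2/h^2$, and let $Q$ be the probability measure proportional to $e^{-S/2}\mu$. Under $Q$, the $g_i(y)$ are independent $N(M_ig_i(x),1-M_i)$ variables. Since $M_i$ is non-increasing, summation by parts gives
\[
E_QN_k^2\le1-10\gamma+C_0k^{-1/4},\qquad\sum_iM_ig_i(x)^2\le(1+C_0)\sum_iM_i.
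\]
For small $h$ we thus have $E_QN_k\le1-4\gamma$, whereas $N_k(x)\ge1-\gamma$. Let $G_k=\{N_k>1-3\gamma\}$. Gaussian concentration gives $Q(G_k)\le e^{-\gamma^2k/2}$ and $\mu(G_k^c)\le e^{-c'k}$ for a constant $c'>0$. Also,
\[
\sum_iM_i\le E_QS\le Ck,\qquad v^2:=\mathrm{Var}_QS\le\sum_iM_i^2\{2+4g_i(x)^2\}\le Ck.
\]

Define $\rho_x(h)^2=h^2(E_QS+2v)$, which is continuous in $h$, and let $B=B(x,\rho_x(h))$. The measure $\mu$ is proportional to $e^{S/2}Q$, and $Q\{|S-E_QS|\le2v\}\ge3/4$. Therefore
\begin{equation}\label{ball}
\frac{\mu(B\cap G_k)}{\mu(B)}\le\frac43\,e^{2v-\gamma^2k/2}\le\theta
\end{equation}
for $h\le h_0$, where $h_0$ does not depend on $x\in\mathcal T$. We take $h_0$ small enough for all the preceding bounds. It follows that $\mu(B)\le2\mu(G_k^c)\le2e^{-c'k}$. Moreover, $\rho_x(h_0)\ge\rho_0$ for a constant $\rho_0>0$.

(ii) Choose an integer $k_n\asymp\log n$ with $2e^{-c'k_n}<1/n$, and put
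\[
\delta=\frac\gamma2\min_{k\le k_n}\sqrt{kc_k}\asymp(\log n)^{-(\beta-1)/2}.
\]
Take $x_0$ in the support of $\mu$ restricted to $\mathcal T$. Since $\mu$ has no atoms, there is $0<\rho_1<\rho_0/2$ with $\mu(B(x_0,2\rho_1))\le\theta\mu(B(x_0,\rho_0/2))$. The set $\mathcal A=\mathcal T\cap B(x_0,\rho_1)$ has positive probability and does not depend on $n$. Let $G=\{y:\mathrm{dist}(y,\mathcal A)<2\delta\}$. We claim that for large $n$,
\begin{equation}\label{few}
\mu(B\cap G)\le\theta\mu(B)\quad\mbox{whenever $B$ has its centre in $\mathcal A$ and $\mu(B)\ge1/n$.}
\end{equation}
If the radius is at least $\rho_0$, this follows from $G\subset B(x_0,2\rho_1)$ and $B\supset B(x_0,\rho_0/2)$. Otherwise, by continuity, the radius equals $\rho_x(h)$ for some $h\in[k_n^{-\beta/2},h_0]$. The corresponding $k$ is at most $k_n$, and $N_k$ is $(kc_k)^{-1/2}$-Lipschitz. So $G\subset G_k$, and (\ref{ball}) applies.

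(iii) For large $n$ we have $\delta\le1/4$. Define the $1$-Lipschitz function
\[
p_1(y)=\tfrac12+\delta-\min\{\mathrm{dist}(y,\mathcal A),2\delta\}.
\]
It attains its maximum $1/2+\delta$ on $\mathcal A$, and it equals $1/2-\delta$ outside $G$.

Fix $x\in\mathcal A$. Spheres are $\mu$-null, so there are balls $B_l$, $l\ge0$, centred at $x$ with masses $\min\{1,100\cdot2^l/n\}$. We stop at mass one, where $B_l=\HH$. Let $\#$ count training observations. By (\ref{few}), $P\{\#(B_0\cap G)>0\}\le1/4$. By (\ref{few}) and Chebyshev's inequality, the inequalities
\[
\#B_l\ge n\mu(B_l)/2\quad\mbox{and}\quad\#(B_{l+1}\cap G)\le n\mu(B_l)/4
\]
hold except with probability $12/(100\cdot2^l)$. Summing over $l$, we find that with probability at least $1/2$, every ball $B$ centred at $x$ satisfies $\#(B\cap G)\le\#B/2$.

Monotone weights $W_i$ are non-negative combinations of indicators of such balls. On this event, therefore, $G$ carries at most half of the total weight. The vote $V=\sum_iW_i(2\cdot1\{Y_i=1\}-1)$ then has conditional mean at most zero given $X_1,\dots,X_n$. Let $V_0$ be $V$ minus this mean. The labels are conditionally independent with $1/4\le p_1\le3/4$, so conditionally $EV_0^4\le C(EV_0^2)^2$ and $EV_0^2>0$. H\"older's inequality gives
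\[
P(V_0<0)\ge\frac{(E|V_0|)^2}{4EV_0^2}\ge\frac{(EV_0^2)^2}{4EV_0^4}\ge\frac1{4C}.
\]
So the rule assigns each $x\in\mathcal A$ to the second class with probability at least $1/(8C)$. Its expected excess risk is at least $2\delta\mu(\mathcal A)/(8C)$. \hfill$\Box$

\end{document}
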